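# A SHORT PROOF OF ROBINSON'S THEOREM ON LOCAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson showed that a strict local minimizing set of a lower semicontinuous parametric function on Euclidean space, taken with respect to a bounded open set, survives small changes of the parameter. The assumptions are that the unperturbed objective is proper and that, at one of the minimizers, the feasible set is lower semicontinuous and the objective is upper semicontinuous relative to the feasible pairs. The local optimal value is then continuous, and the local minimizing set upper semicontinuous, at the unperturbed parameter. We give a short, self-contained proof of this theorem in its original generality. The idea is to raise the objective by a constant on a neighborhood of the minimizers, after which a single lower bound controls both the optimal value and the location of the perturbed minimizers.

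## 1. Introduction.

When the data of a minimization problem change slightly, one hopes that a local solution will move only a little, and that its value will do the same. The basic result of this kind for global solutions is the maximum theorem of Berge [1]. Robinson [8, Theorem 3.3] proved a version for local solutions, in which regularity of the constraints is required at just one minimizer, and later recast it in terms of epi-continuity [9]. Related results are given by Bonnans and Shapiro [2, Proposition 4.4], by Feinberg and Kasyanov [6], and recently, for sequences of approximating problems, by Cotrina, Fierro and López [3].

The proof in [8] goes through a global theorem. It first shows that the optimal value is continuous, then subtracts that value from the objective and uses compactness again to locate the minimizers. Finally it checks that a truncated objective satisfies the global hypotheses. In [6], too, the result on minimizers (Theorem 5) takes continuity of the value as an input.

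Two standard methods give shorter proofs. The first is the sequential method of epi-convergence or Γ-convergence [4, Chapter 7], [10, Chapter 7], applied to local minimizers by Kohn and Sternberg [7]. One constructs a recovery sequence, extracts a convergent subsequence of perturbed minimizers, and identifies its limit. One then returns from subsequences to neighborhoods by contradiction. The second method, familiar in statistics [12], [11, Theorem 3.2.2], is the closest to ours. It bounds the objective from below away from the minimizers. For the present theorem it needs two compactness estimates on two different sets, one for the minimizers and one for the value.

Our purpose is to show that one estimate suffices. Given an open set $W$ containing the unperturbed minimizers, we add $\varepsilon$ to the objective on $W$. The new function is still lower semicontinuous, and it lies *strictly* above the old minimum value on the whole compact region under study. That strict inequality persists under perturbation, and both continuity statements can be read from it. The proof selects no sequences, needs no global theorem, and does not use either continuity statement to obtain the other.

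The theorem is Robinson's, and the compactness lemma below is classical. The upper bound on the value is obtained as in [1] and [8, Lemma 3.2], and studying minimizers by perturbing the objective is an old theme (see, e.g., Danskin [5]). Our contribution is only the use of the raised objective to merge the two lower estimates, a step we have not seen elsewhere. Section 2 proves the lemma and Section 3 proves the theorem. Neither proof relies on the works cited.

We close this section with notation. A parametric problem is described by a function $f:\mathbb R^m\times\mathbb R^n\to[-\infty,+\infty]$, to be minimized in its second argument. Its feasible set at the parameter $p$ is

$$D(p):=\{x \mid f(p,x)<+\infty\}.$$

A function is *proper* if it never equals $-\infty$ and is finite somewhere. It is *lower semicontinuous* (lsc) if all its lower level sets are closed. We write $\chi_W$ for the function equal to $1$ on $W$ and $0$ elsewhere, which is lsc when $W$ is open. "For $p$ near $p_0$" means for all $p$ in some neighborhood of $p_0$.

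## 2. Compactness: persistence of a strict inequality.

This section contains the one tool we need. It is a form of the tube lemma, and it also underlies the lower semicontinuity of minimum values in [1].

**LEMMA 2.1:** *Let $h:\mathbb R^m\times\mathbb R^n\to[-\infty,+\infty]$ be lsc, let $K\subset\mathbb R^n$ be compact, and let $v$ be real. If $h(p_0,x)>v$ for all $x\in K$, then there is a real $\gamma>v$ such that, for $p$ near $p_0$, we have $h(p,x)>\gamma$ for all $x\in K$.*

PROOF: The sets

$$\{(p,x)\mid \|p-p_0\|\le\delta,\ x\in K,\ h(p,x)\le v+\delta\},\qquad \delta>0,$$

are compact and shrink as $\delta\downarrow0$. By hypothesis their intersection is empty. Hence one of them is empty, and for that $\delta$ we take $\gamma=v+\delta$. ∎

The lemma includes the Weierstrass theorem in the form we need: *if the infimum of $h(p,\cdot)$ over $K$ is finite, then it is attained.* Otherwise we could apply the lemma at $p$, with $v$ equal to that infimum, and obtain a larger lower bound.

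## 3. Local minimizing sets: proof of the main theorem.

We first recall the terms in which the theorem is stated, following [8].

**DEFINITION 3.1:** *Let $G\subset\mathbb R^n$ be open. A set $M$ is a strict local minimizing set for a function, with respect to $G$, if $M$ is nonempty, lies in $G$, and consists of exactly those points that minimize the function over $\operatorname{cl}G$.*

Three notions of semicontinuity also occur.

- The multifunction $D$ is *lower semicontinuous at* $(p_0,x_0)$ if $x_0\in D(p_0)$ and each neighborhood of $x_0$ meets $D(p)$ for $p$ near $p_0$.
- The function $f$ is *upper semicontinuous at $(p_0,x_0)$ relative to* $\operatorname{graph}D$ if, for each $\gamma>f(p_0,x_0)$, we have $f(p,x)<\gamma$ for all $(p,x)$ near $(p_0,x_0)$ with $x\in D(p)$.
- A multifunction $Y$ is *upper semicontinuous at* $p_0$ if each open set containing $Y(p_0)$ contains $Y(p)$ for $p$ near $p_0$.

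**THEOREM 3.2** (Robinson [8, Theorem 3.3]): *Suppose that $f:\mathbb R^m\times\mathbb R^n\to[-\infty,+\infty]$ is lsc, that $f(p_0,\cdot)$ is proper, and that $M$ is a strict local minimizing set for $f(p_0,\cdot)$ with respect to a bounded open set $G$. Suppose also that there is a point $x_0\in M$ such that, at $(p_0,x_0)$, $D$ is lower semicontinuous and $f$ is upper semicontinuous relative to $\operatorname{graph}D$. Let $g(p,x)$ equal $f(p,x)$ for $x\in\operatorname{cl}G$ and $+\infty$ otherwise, and put*

$$\eta(p):=\inf_x g(p,x),\qquad Y(p):=\{x\mid g(p,x)=\eta(p)\}.$$

*Then $Y(p_0)=M$, and for $p$ near $p_0$:*

*a. the function $g(p,\cdot)$ is proper, the value $\eta(p)$ is finite, and the set $Y(p)$ is nonempty and compact;*

*b. $Y(p)$ is a strict local minimizing set, with respect to $G$, for $f(p,\cdot)$.*

*Moreover, at $p_0$ the function $\eta$ is continuous and the multifunction $Y$ is upper semicontinuous.*

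PROOF: Put $K=\operatorname{cl}G$ and $v=f(p_0,x_0)$. The number $v$ is finite, since $f(p_0,\cdot)$ is proper and $x_0\in D(p_0)$. By Definition 3.1, $\eta(p_0)=v$ and $Y(p_0)=M$.

Fix $\varepsilon>0$ and an open set $W\supset M$. On $K$ we have $f(p_0,\cdot)\ge v$, with equality only on $M$. So the lsc function $f(p,x)+\varepsilon\chi_W(x)$ exceeds $v$ on $\{p_0\}\times K$. Lemma 2.1 gives $\gamma>v$ such that, for $p$ near $p_0$,

$$f(p,x)+\varepsilon\chi_W(x)>\gamma\qquad\text{for all }x\in K. \tag{3.1}$$

Since $f(p_0,x_0)<\gamma$, relative upper semicontinuity gives a neighborhood $V\subset G$ of $x_0$ such that $f(p,\cdot)<\gamma$ on $V\cap D(p)$ for $p$ near $p_0$. Lower semicontinuity of $D$ makes this set nonempty for $p$ near $p_0$, and then

$$\eta(p)<\gamma. \tag{3.2}$$

Let $p$ belong to a neighborhood of $p_0$ on which both (3.1) and (3.2) hold. They place $\eta(p)$, and likewise $\eta(p_0)$, in $[\gamma-\varepsilon,\gamma)$, so

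$$|\eta(p)-\eta(p_0)|<\varepsilon .$$

In particular $\eta(p)$ is finite. Hence $g(p,\cdot)$ is proper, and the compact set $Y(p)=\{x\in K\mid f(p,x)\le\eta(p)\}$ is nonempty by the Weierstrass theorem. Each $y\in Y(p)$ has $f(p,y)<\gamma$, so (3.1) forces $\chi_W(y)=1$. That is,

$$Y(p)\subset W .$$

The choice $W=G$ gives (a) and (b). Since $\varepsilon$ and $W$ were arbitrary, the last two displays give the two continuity statements. ∎

The hypotheses at $(p_0,x_0)$ served only to make $v$ finite and to prove (3.2). For this reason the same proof yields the global result [8, Theorem 2.1]. Its hypotheses are that $f$ is lsc, that $\phi(p):=\inf_x f(p,x)$ is finite and upper semicontinuous at $p_0$, and that for some $\alpha>\phi(p_0)$ the sets $\{x\mid f(p,x)\le\alpha\}$ lie in a fixed open ball $G$ for $p$ near $p_0$.

Under these hypotheses $\phi(p)<\alpha$ for $p$ near $p_0$. For such $p$ it follows that $\eta(p)=\phi(p)$ and that $Y(p)$ is the set of global minimizers. The set $M:=Y(p_0)$ is nonempty by the Weierstrass theorem and lies in $G$, and (3.2) holds by upper semicontinuity of $\phi$. The proof above therefore shows that, for $p$ near $p_0$, the value $\phi(p)$ is finite, $f(p,\cdot)$ is proper, and the global minimizers form a nonempty compact set. It also shows that at $p_0$ this set is upper semicontinuous and $\phi$ is continuous.

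Like the original, the argument is qualitative. It gives no estimate of the neighborhood of $p_0$ in terms of $\varepsilon$ and $W$. Such estimates call for further assumptions, such as growth conditions on the objective; see [2, Chapter 4].
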